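# The Price of Smoothing in Robust Estimation via Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which activation functions make a generative adversarial network (GAN) optimally robust over nonparametric families. Zhu, Jiao and Jordan [1] smooth the Kolmogorov-Smirnov distance with an activation function and bound the resulting extra error through the tails of the activation. We show that the extra error is governed by its Fourier decay instead. For every activation with a finite moment of some positive order and every resilience family, we give a necessary and sufficient condition for the projection estimator of the mean to have bias of optimal order. For sigmoid discriminators of any depth, the bias at corruption level $\epsilon$ is of exact order $\rho(\epsilon)+\epsilon\log\log(1/\epsilon)$, where $\rho(\epsilon)$ is the optimal order. Sigmoid GANs are therefore optimal for sub-Gaussian data and suboptimal for bounded data. The upper bounds come from a multiscale deconvolution. The lower bounds come from showing that a generator with bounded support can imitate a distant outlier.

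## 1 Introduction

In robust mean estimation, a distribution $p^\star$ on $\mathbb R^d$ from a known family $\mathcal G$ is replaced by some $p$ with $\mathsf{TV}(p^\star,p)\le\epsilon$. The goal is to recover the mean of $p^\star$ from the empirical distribution $\hat p_n$ of $n$ samples from $p$. A minimum distance estimator [2] reports the mean of the member of $\mathcal G$ closest to $\hat p_n$. When the distance is a supremum over neural discriminators, this estimator is a GAN.

GANs are known to be optimal or nearly optimal in Gaussian and elliptical models [3, 4, 5]. For the nonparametric resilience families of [6, 7], projection under a generalized Kolmogorov-Smirnov (KS) distance attains the optimal bias $\rho(\epsilon)$ [7], but its discriminators are step functions. Zhu, Jiao and Jordan [1] replace the step by the cumulative distribution function (CDF) $T$ of a random variable $Z$. Their bound is of order $\rho(\epsilon)+\rho_Z(\epsilon)$, where $\rho_Z$ measures the tails of $Z$. The second term is $\epsilon\log(1/\epsilon)$ for the sigmoid, which exceeds the optimal sub-Gaussian bias, and it is infinite for arctan and softsign.

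How much robustness does smoothing really cost, and which property of $T$ decides it? We know of no earlier improvement of the term $\rho_Z$, and of no lower bound showing that smoothing costs anything. Our contributions are the following.

- We replace $\rho_Z$ by an explicit quantity $\Delta_T$ computed from the Fourier transform of $T$. It is the exact order of the error in the mean cross lemma of [1] whenever that error exceeds $O(\epsilon)$.
- We prove that the GAN has bias $O(\rho(\epsilon))$ if and only if $\Delta_T(\epsilon)=O(\rho(\epsilon))$. The corruption used to show suboptimality is a single point mass, and it misleads every minimizer of the loss.
- We find the exact order of the bias for standard activations. For sigmoid networks we do so for every family and every depth.

The table summarizes the examples, with $L=\log(1/\epsilon)$. All orders are sharp. The first row also follows from [1].

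| Activation | Tails of $Z$ | Bias on bounded data | Optimal on sub-Gaussian data |
|---|---|---|---|
| ramp | bounded | $\epsilon$ | yes |
| softsign | no mean | $\epsilon$ | yes |
| sigmoid, tanh | exponential | $\epsilon\log L$ | yes |
| arctan | no mean | $\epsilon\log L$ | yes |
| probit | Gaussian | $\epsilon\sqrt{L/\log L}$ | yes |
| Fejér | no mean | $\epsilon L/\log L$ | no |

Our tools come from classical analysis. The upper bound combines Wiener's local inversion argument with the iterated box kernels used in the Denjoy-Carleman theorem [8, Section 1.3]. The lower bound is in the spirit of Beurling's theory of quasi-analyticity [9, Chapter VII] and of stable polynomial extrapolation [10]. The double logarithm reflects the exponential loss of digits in analytic continuation along a strip, quantified by Trefethen [11]. We treat losses that are integral probability metrics, so the log-score loss of [1] is not covered.

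## 2 Preliminaries

We write $\hat g(u)=\int e^{-iux}g(x)\,dx$. The *spectrum* of $g$ is the support of $\hat g$, taken in the sense of distributions when $g$ is only bounded. For a signed measure, $\|\cdot\|_1$ is the total variation norm. Fix a real, even Schwartz function $V$ with $0\le\hat V\le1$, $\hat V=1$ on $[-1,1]$ and $\hat V=0$ outside $[-2,2]$. Put $V_\Omega(x)=\Omega V(\Omega x)$.

We use two standard facts. The first is Bernstein's inequality: a bounded $g$ with spectrum in $[-\Omega,\Omega]$ satisfies $\|g^{(m)}\|_\infty\le\Omega^m\|g\|_\infty$. For the second, take $m\ge2$ equally spaced nodes $y_i$ with spacing $\ell/m$, all within distance $r\ge\ell$ of a point $x$. Their Lagrange weights $c_i$ at $x$ reproduce affine functions and satisfy
$$
\sum_i|c_i|\le\frac{(2rm/\ell)^{m-1}}{(m-1)!}\le\Big(\frac{2er}{\ell}\Big)^m,\qquad
\Big|g(x)-\sum_ic_ig(y_i)\Big|\le\Big(\frac{er}m\Big)^m\|g^{(m)}\|_\infty. \tag{1}
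$$

### 2.1 Tasks and Resilience Families

Let $\mathcal F$ be a class of functions that is closed under multiplication by scalars in $[-1,1]$, and let $W_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}(\mathbb E_pf-\mathbb E_qf)$. Mean estimation in Euclidean norm corresponds to $\mathcal F_{\sf mean}=\{v^\top x:\|v\|_2\le1\}$. Second-moment estimation in spectral norm corresponds to $\mathcal F_{\sf sec}=\{\pm(v^\top x)^2:\|v\|_2\le1\}$.

An *$\eta$-deletion* of $p$ is a distribution $r\le p/(1-\eta)$. Equivalently, it is $p$ conditioned on a possibly randomized event of probability $1-\eta$. The resilience family $\mathcal G_{\mathcal F}(\rho)$ consists of the $p$ under which every $f\in\mathcal F$ is integrable and
$$
W_{\mathcal F}(r,p)\le\rho(\eta)\quad\text{for all }\eta\in(0,1/2]\text{ and all }\eta\text{-deletions }r\text{ of }p.
$$
We assume that the *profile* $\rho$ is nondecreasing, that $\rho(\eta)/\eta$ is nonincreasing, and that $\rho(1/2)\ge1$. In particular $\rho(\eta)\ge2\eta$. Up to constants, the profiles $\eta$, $\eta\sqrt{\log(e/\eta)}$, $\eta\log(e/\eta)$ and $\eta^{1-1/k}$ correspond to bounded, sub-Gaussian, sub-exponential and bounded $k$-th moment data [7].

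### 2.2 Activations and Projection Estimators

An *activation* is the CDF $T$ of a random variable $Z$ with $\mathbb E|Z|^\kappa<\infty$ for some $\kappa\in(0,1]$. Let $\phi(u)=\mathbb Ee^{iuZ}$. For integers $k\ge1$ and real $L\ge 1$, define
$$
\Omega_k=\max\Big\{u>0:\frac{|\phi(u)|}{u}\ge e^{-k}\Big\},\qquad
\Lambda(L)=1+\sum_{1\le k\le L}\frac1{\Omega_k}.
$$
Thus $\Omega_k$ is the highest frequency at which the Fourier transform of $T$ has size $e^{-k}$. The *price of smoothing* is
$$
\Delta_T(\epsilon)=\epsilon\,\Lambda(\log(1/\epsilon)).
$$
Fix $\omega_0\in(0,1/2]$ with $|\phi|\ge1/2$ on $[-\omega_0,\omega_0]$. The sequence $\Omega_k$ is nondecreasing, and
$$
\omega_0\le\Omega_k\le e^k,\qquad k/\Omega_k\le\Lambda(k),\qquad\Lambda(L)\le CL,\qquad\Lambda(2L)\le3\Lambda(L). \tag{2}
$$

A class $\mathcal H$ of discriminators with values in $[0,1]$ defines the loss
$$A(p,q)=\sup_{h\in\mathcal H}|\mathbb E_ph-\mathbb E_qh|\le\mathsf{TV}(p,q).$$
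The smoothed KS distance of [1], denoted $A_T$, uses $\mathcal H=\{T(f+t):f\in\mathcal F,\ t\in\mathbb R\}$. We consider any loss with $A\ge c_0A_T$ for some $c_0\in(0,1]$.

Throughout, the positive constants $c,C,\epsilon_0$ depend only on $T$ and $c_0$, and never on $d$ or $\rho$. We assume $\epsilon\le\epsilon_0$ and write $L=\log(1/\epsilon)$.

Minimizers need not exist, so we fix any rule $p\mapsto\hat q(p)\in\mathcal G_{\mathcal F}(\rho)$ with
$$
A(\hat q(p),p)\le\inf_{q\in\mathcal G_{\mathcal F}(\rho)}A(q,p)+\epsilon/L. \tag{3}
$$
For $\mathcal F=\mathcal F_{\sf mean}$, its *maximum bias* is
$$
b(\epsilon)=\sup\big\{\|\mathbb E_{\hat q(p)}X-\mathbb E_{p^\star}X\|_2:\ p^\star\in\mathcal G_{\sf mean}(\rho),\ \mathsf{TV}(p^\star,p)\le\epsilon\big\}.
$$
All bounds below hold for every such rule.

## 3 A Fourier Characterization of Robust GANs

### 3.1 Upper bound

Let $p,q$ be distributions on $\mathbb R$ with finite means such that
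$$
\sup_{0<\alpha\le1,\ t\in\mathbb R}|\mathbb E_pT(\alpha X+t)-\mathbb E_qT(\alpha X+t)|\le\epsilon. \tag{4}
$$
The discriminators of [1] contain the dilations $\alpha<1$, although the analysis there uses only translations. Dilations will make the zeros of $\phi$ harmless.

Put $G(x)=\mathbb P_p(X\ge x)-\mathbb P_q(X\ge x)$, and let $\mu_s$ be the law of $-sZ$. For independent $X$ and $Z$ we have $\mathbb ET(X/s+t)=\mathbb P(X\ge sZ-st)$. Hence (4) says that
$$
\|G*\mu_s\|_\infty\le\epsilon\quad\text{for all }s\ge1. \tag{5}
$$

**Lemma 1 (Deconvolution on a band).** *There is $Q=Q(T)\ge1$ such that, under (4), every $h\in L^1$ with spectrum in $[-\Omega_k,\Omega_k]$ satisfies $\|G*h\|_\infty\le Q^k\epsilon\|h\|_1$.*

*Proof.* Let $J=\lceil C_0\Omega_ke^{(1+1/\kappa)k}\rceil$ for a large constant $C_0$, and let $\xi=\Omega_k/J$. The triangles $(1-|u/\xi-j|)_+$, $|j|\le J$, sum to one on $[-\Omega_k,\Omega_k]$. Each is the Fourier transform of a function of $L^1$ norm one. So $h=\sum_{|j|\le J}h_j$, where $\|h_j\|_1\le\|h\|_1$ and $h_j$ has spectrum within distance $\xi$ of $\omega=j\xi$.

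Fix $j$. Take $s=1$ if $|\omega|\le\omega_0$, and $s=\Omega_k/|\omega|$ otherwise. In both cases $1\le s\le e^k/\omega_0$ and $|\phi(s\omega)|\ge\omega_0e^{-k}$. For $W(x)=e^{i\omega x}V_\xi(x)$,
$$
(\mu_s*W)(x)-\phi(s\omega)W(x)=e^{i\omega x}\,\mathbb E\big[e^{is\omega Z}\big(V_\xi(x+sZ)-V_\xi(x)\big)\big].
$$
The $L^1$ norm of this function is at most $C\,\mathbb E\min(1,\xi s|Z|)\le C(\xi s)^\kappa$. For large $C_0$ this is at most $|\phi(s\omega)|/2$.

Now convolve the identity with $g=G*h_j$, which is bounded and satisfies $g*W=g$. By (5),
$$
|\phi(s\omega)|\,\|g\|_\infty\le\epsilon\|h\|_1+\tfrac12|\phi(s\omega)|\,\|g\|_\infty.
$$
Hence $\|g\|_\infty\le2e^k\epsilon\|h\|_1/\omega_0$. Summing over the $2J+1\le Ce^{(2+1/\kappa)k}$ pieces proves the lemma. ∎

The exponential cost of deconvolution can be cancelled by one box kernel per frequency level. Let $U_k$ be the uniform density on $[-a/\Omega_k,a/\Omega_k]$, where $a=8eQ\int|yV(y)|\,dy$. Define
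$$K_N=U_1*\cdots*U_N,\qquad P_k=V_{\Omega_k/4}.$$
Then $K_N$ is an even probability density supported in $[-a\Lambda(N),a\Lambda(N)]$.

**Lemma 2 (Change of activation).** *Under (4), for every $N\ge1$,*
$$
\|G*K_N*P_N\|_\infty\le C\epsilon,\qquad\|K_N-K_N*P_N\|_1\le C(eQ)^{-N}.
$$
*Consequently $\|G*K_N\|_\infty\le C(\epsilon+e^{-N})$.*

*Proof.* Let $k\le N$, and let $H$ be a finite signed measure with $\hat H=0$ on $[-\Omega_k/4,\Omega_k/4]$. Then $H*V_{\Omega_k/8}=0$. So in $H*K_N$ we may replace each $U_j$, $j\le k$, by $U_j-U_j*V_{\Omega_k/8}$. Since $\|U_j-U_j(\cdot-y)\|_1\le|y|\Omega_j/a$,
$$
\|U_j-U_j*V_{\Omega_k/8}\|_1\le\frac{8\Omega_j}{a\Omega_k}\int|yV(y)|\,dy\le\frac1{eQ}.
$$
Therefore $\|H*K_N\|_1\le(eQ)^{-k}\|H\|_1$.

Taking $k=N$ and $H=\delta_0-P_N$ gives the second bound. Next take $H=P_{k+1}-P_k$, which has spectrum in $[-\Omega_{k+1},\Omega_{k+1}]$. Lemma 1 gives
$$
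\|G*K_N*(P_{k+1}-P_k)\|_\infty\le CQ^{k+1}(eQ)^{-k}\epsilon\le Ce^{-k}\epsilon.
$$
It also gives $\|G*K_N*P_1\|_\infty\le C\epsilon$. Summing over $k<N$ proves the first bound. The last claim follows because $|G|\le1$. ∎

**Lemma 3 (Sharp mean cross).** *Under (4), there are $C\epsilon$-deletions $r_p$ of $p$ and $r_q$ of $q$ with $\mathbb E_{r_q}X-\mathbb E_{r_p}X\le C\Delta_T(\epsilon)$.*

*Proof.* We run the argument of [1, Lemma 1] with $K_N$ in place of the law of $Z$, where $N=\lfloor L\rfloor$. Let $X\sim p$, $X'\sim q$ and $S\sim K_N$ be independent. By Lemma 2, the survival functions of $X+S$ and $X'+S$ differ by at most $\eta=C\epsilon\le1/2$.

Let $E$ and $E'$ be events of probability $1-\eta$ that remove the lowest values of $X+S$ and the highest values of $X'+S$, respectively. Then $X+S$ given $E$ stochastically dominates $X'+S$ given $E'$. Since $S$ is centered and $|S|\le a\Lambda(L)$,
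$$
\mathbb E[X'\mid E']-\mathbb E[X\mid E]\le\mathbb E[S\mid E]-\mathbb E[S\mid E']\le4\eta a\Lambda(L).
$$
Take $r_p$ and $r_q$ to be the conditional laws of $X$ and $X'$. ∎

**Theorem 1.** *Let $A\ge c_0A_T$ and $p^\star\in\mathcal G_{\mathcal F}(\rho)$. Let $\hat p$ be any distribution, and let $\hat q$ minimize $A(\cdot,\hat p)$ over $\mathcal G_{\mathcal F}(\rho)$ up to an additive error $\zeta$. If $0<\tilde\epsilon\le\epsilon_0$ and $A(p^\star,\hat p)+\zeta\le\tilde\epsilon$, then*
$$
W_{\mathcal F}(p^\star,\hat q)\le C\big(\rho(\tilde\epsilon)+\Delta_T(\tilde\epsilon)\big).
$$
*In particular, $b(\epsilon)\le C(\rho(\epsilon)+\Delta_T(\epsilon))$.*

**Remark 1.** The tails of $Z$ enter only through the constants. By (2), $\Delta_T(\epsilon)\le C\epsilon\log(1/\epsilon)$ for every activation. So the guarantee proved in [1] for the sigmoid holds even when $Z$ has no mean.

*Proof of Theorem 1.* The triangle inequality and near-minimality give $A(\hat q,p^\star)\le2A(p^\star,\hat p)+\zeta\le2\tilde\epsilon$. Fix $f\in\mathcal F$. The laws of $f(X)$ under $p^\star$ and $\hat q$ satisfy (4) with $2\tilde\epsilon/c_0$ in place of $\epsilon$. Lemma 3 and the resilience of both distributions give
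$$
\mathbb E_{\hat q}f-\mathbb E_{p^\star}f\le2\rho(C\tilde\epsilon)+C\Delta_T(2\tilde\epsilon/c_0).
$$
Both $\rho(\eta)/\eta$ and $\Delta_T(\eta)/\eta$ are nonincreasing, and $\mathcal F=-\mathcal F$, so the first claim follows. For the second, take $\hat p=p$ and $\tilde\epsilon=2\epsilon$. ∎

### 3.2 Lower bound

We now take $\mathcal F=\mathcal F_{\sf mean}$. Define
$$R_\epsilon=\frac{\rho(\sqrt\epsilon)}{4\sqrt\epsilon},\qquad\text{so that}\qquad\frac12\le R_\epsilon\le\frac{\rho(\epsilon)}{4\epsilon}.$$

**Theorem 2.** *For every activation, profile and dimension, projection under $A_T$ satisfies*
$$
b(\epsilon)\ge c\left(\rho(\epsilon)+\frac{\Delta_T(\epsilon)}{\log(e+\Lambda(L)/R_\epsilon)}\right).
$$
*Moreover, as $\epsilon\to0$, we have $b(\epsilon)=O(\rho(\epsilon))$ if and only if $\Delta_T(\epsilon)=O(\rho(\epsilon))$.*

**Remark 2.** Neither Theorem 1 nor Theorem 2 can be improved in general. On bounded data, the sigmoid attains the upper bound and the Fejér activation attains the lower bound (Corollaries 2 and 3).

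All our constructions live on the first coordinate axis, which we identify with $\mathbb R$. Call $\nu$ an *$(R,\tau)$-imitation* of a point $x_0$ if it is a finitely supported signed measure on $[-R,R]$ with
$$
\int d\nu=1,\qquad\|\nu\|_1\le\epsilon^{-1/4},\qquad\sup_{h\in\mathcal H}\Big|\int h\,d\nu-h(x_0)\Big|\le\tau.
$$
Negative weights are allowed because the generator can pay for them by removing mass from the true distribution.

**Lemma 4 (Imitation implies bias).** *Let $A\ge c_0A_T$.*

*(a) Every estimator of the mean has maximum bias at least $\rho(\epsilon)/8$.*

*(b) Let $\nu$ be an $(R_\epsilon,\tau)$-imitation of $x_0$ with $\tau\le1$. There is $p^\star\in\mathcal G_{\sf mean}(\rho)$ such that, for $p=(1-\epsilon)p^\star+\epsilon\delta_{x_0}$, every $\hat q$ satisfying (3) has*
$$
\|\mathbb E_{\hat q}X-\mathbb E_{p^\star}X\|_2\ge\epsilon\int x\,d\nu-C\big(\rho(\epsilon)+\tau\Delta_T(\epsilon)\big).
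$$

*(c) If in addition $\tau\le\max\{1/L,R_\epsilon/\Lambda(L)\}$, then $b(\epsilon)\ge c\big(\rho(\epsilon)+\epsilon\int x\,d\nu\big)$.*

*Proof.* We first record a membership criterion. Suppose that $\mathbb P(X\ne0)\le\gamma\le1/2$ and $|X|\le M=\rho(\gamma)/(4\gamma)$. Deleting an event $D$ of probability $\eta\le1/2$ moves the mean by
$$
\frac{|\mathbb E[(X-\mathbb EX)1_D]|}{1-\eta}\le4M\min(\eta,\gamma)\le\rho(\eta).
$$
So the law of $X$ belongs to $\mathcal G_{\sf mean}(\rho)$.

(a) By the criterion with $\gamma=\epsilon$, the family contains $\delta_0$ and $(1-\epsilon)\delta_0+\epsilon\delta_{\rho(\epsilon)/(4\epsilon)}$. If the second is observed, either could be the truth. Their means differ by $\rho(\epsilon)/4$.

(b) Write $\nu=\nu^+-\nu^-$. Let $p^\star$ be $\frac\epsilon{1-\epsilon}\nu^-$ plus an atom at zero carrying the remaining mass, and put
$$q=(1-\epsilon)p^\star+\epsilon\nu.$$
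The negative part cancels, so $q$ is a probability distribution. Both $p^\star$ and $q$ are supported in $[-R_\epsilon,R_\epsilon]$ and put mass at most $2\epsilon^{3/4}\le\sqrt\epsilon$ away from zero. By the criterion with $\gamma=\sqrt\epsilon$, both belong to the family. Furthermore,
$$
A(q,p)\le\tau\epsilon,\qquad\mathbb E_qX-\mathbb E_{p^\star}X\ge\epsilon\int x\,d\nu-\epsilon R_\epsilon.
$$
Apply Theorem 1 with $q$ as the true distribution, $\hat p=p$, and $\tilde\epsilon=\tau\epsilon+\epsilon/L\in[\epsilon^2,2\epsilon]$. By (2),
$$
\|\mathbb E_{\hat q}X-\mathbb E_qX\|_2\le C\big(\rho(\epsilon)+\tilde\epsilon\Lambda(L)\big)\le C\big(\rho(\epsilon)+\tau\Delta_T(\epsilon)\big).
$$
Since $\epsilon R_\epsilon\le\rho(\epsilon)$, the triangle inequality gives (b).

(c) Here $\tau\Delta_T(\epsilon)\le C\rho(\epsilon)$. Add a sufficiently large multiple of (a) to (b). ∎

We construct an imitation by composing extrapolation formulas, one for each dyadic frequency level.

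**Lemma 5 (Multiscale extrapolation).** *Let $A=A_T$ and $\Lambda=\Lambda(L)$. There is $C_1=C_1(T)\ge1$ with the following property. If $1/2\le R\le\Lambda/C_1$, then some point*
$$x_0\ge\frac{c\Lambda}{\log(e+\Lambda/R)}$$
*has an $(R,R/\Lambda)$-imitation $\nu$ with $\int x\,d\nu=x_0$.*

*Proof.*

**1. Band-limited approximation.** We claim that
$$
\|T-T*V_{\Omega_k}\|_\infty\le Ce^{-k/4}\quad\text{whenever }\Omega_k\le e^{k/4}. \tag{6}
$$
The function $H=T-T*V_{\Omega_k}$ is bounded and integrable, and
$$|\hat H(u)|=\big(1-\hat V(u/\Omega_k)\big)\frac{|\phi(u)|}{|u|}\le\min(e^{-k},1/|u|).$$
Plancherel's identity gives $\|H\|_2^2\le e^{-k}$.

The function $T$ is nondecreasing, and $T*V_{\Omega_k}$ is $\Gamma$-Lipschitz with $\Gamma=\Omega_k\|V\|_\infty$. So $|H|$ decays at rate at most $\Gamma$ to the right of a point where $H>0$, and to the left of a point where $H<0$. Hence $\|H\|_2^2\ge\|H\|_\infty^3/(3\Gamma)$, which proves (6).

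**2. Choice of scales.** Put $\beta=R/\Lambda$ and $\theta=\lceil64\log(e+1/\beta)\rceil$. Let $m_1<\dots<m_J$ be the numbers $m\in\{\theta,2\theta,4\theta,\dots\}$ with $\theta m\le L$ and $\Omega_{\theta m}\le e^{\theta m/4}$. Define
$$
r_j=\frac{m_j}{4e^2\,\Omega_{\theta m_j}},\qquad x_0=\sum_{j=1}^Jr_j.
$$
Monotonicity of $\Omega_k$ gives
$$
\frac1\theta\sum_{\theta m\le k<2\theta m}\frac1{\Omega_k}\le\frac m{\Omega_{\theta m}}\le2\sum_{m/2<k\le m}\frac1{\Omega_k}.
$$
The right inequality shows that $x_0\le\Lambda$. The values of $m$ excluded because $\Omega_{\theta m}>e^{\theta m/4}$ would add at most $\sum_mme^{-\theta m/4}\le1$ to $\sum m/\Omega_{\theta m}$. So the left inequality gives
$$
4e^2x_0\ge\frac1\theta\sum_{\theta^2\le k\le L}\frac1{\Omega_k}-1\ge\frac{\Lambda-1-\theta^2/\omega_0}{\theta}-1\ge\frac\Lambda{2\theta}.
$$
The last step holds for large $C_1$, because $\Lambda\ge1/(2\beta)$, $1/\beta\ge C_1$, and $\theta$ is logarithmic in $1/\beta$. In particular $J\ge1$.

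**3. The measure.** Let $S_jg(x)$ be the value at $x$ of the polynomial interpolating $g$ at the nodes $x-r_j(1+\beta i/m_j)$, $0\le i<m_j$. The $S_j$ are convolutions with finitely supported measures. They commute, do not enlarge spectra, and fix affine functions. By (1) with $\ell=\beta r_j$ and $r=2r_j$, the measure defining $S_j$ has norm at most
$$(4e/\beta)^{m_j}\le e^{\theta m_j/16}.$$
The measure defining $S_1\cdots S_j$ therefore has norm at most $e^{\theta m_j/8}$.

Put $S=S_1\cdots S_J$, and define $\nu$ by $\int g\,d\nu=Sg(x_0)$. Then $\nu$ is supported in $[-\beta x_0,0]\subset[-R,0]$. It has mass one, first moment $x_0$, and $\|\nu\|_1\le e^{L/8}$.

**4. The error.** By (1) and Bernstein's inequality,
$$
\|S_jg-g\|_\infty\le e^{-m_j}\|g\|_\infty\quad\text{if }g\text{ has spectrum in }[-2\Omega_{\theta m_j},2\Omega_{\theta m_j}]. \tag{7}
$$
On the axis, a discriminator has the form $h(x)=T(\alpha x+t)$ with $|\alpha|\le1$. Put $h_j(x)=(T*V_{\Omega_{\theta m_j}})(\alpha x+t)$ and write $h=g_0+\dots+g_J$, where
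$$g_0=h_1,\qquad g_j=h_{j+1}-h_j\quad(0<j<J),\qquad g_J=h-h_J.$$
Estimate (7) applies to $g_j$ for each operator $S_l$ with $l>j$. Hence
$$
\|Sg_0-g_0\|_\infty\le\Big(\prod_l(1+e^{-m_l})-1\Big)\|V\|_1\le Ce^{-\theta}.
$$
For $j\ge1$, (6) gives $\|g_j\|_\infty\le Ce^{-\theta m_j/4}$. The operators with $l>j$ together enlarge this norm by a bounded factor. The remaining ones enlarge it by at most $e^{\theta m_j/8}$. So $\|Sg_j-g_j\|_\infty\le Ce^{-\theta m_j/8}$.

Summing over $j$ and using $m_1\ge64$, we obtain $\|Sh-h\|_\infty\le Ce^{-\theta}\le C\beta^{64}$. This is at most $\beta$ when $C_1$ is large. ∎

*Proof of Theorem 2.* If $\Lambda(L)<C_1R_\epsilon$, then $\Delta_T(\epsilon)\le C\rho(\epsilon)$ and Lemma 4(a) suffices. Otherwise, apply Lemma 5 with $R=R_\epsilon$ and then Lemma 4(c). This proves the lower bound.

The "if" direction of the equivalence is Theorem 1. For the converse, suppose $b=O(\rho)$ and put $\chi=\Delta_T/\rho$. By (2), $\Lambda(L)/R_\epsilon\le12\chi(\sqrt\epsilon)$. The lower bound then gives constants $D,D',\epsilon_1$ such that
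$$
\chi(\epsilon)\le D\log\big(e+12\chi(\sqrt\epsilon)\big)\le D'+\tfrac12\chi(\sqrt\epsilon)\qquad\text{for all }\epsilon\le\epsilon_1.
$$
Iterate until the argument lies in $(\epsilon_1,\sqrt{\epsilon_1}]$, where $\chi$ is bounded. This shows that $\chi$ is bounded near zero. ∎

**Remark 3.** Lemma 3 is sharp, with no logarithmic loss, for every activation with $\Lambda(L)\to\infty$. To see this, fix $D\ge1$ and apply Lemma 5 with $R=\Lambda(L)/D'$ for a large constant $D'$. The pair $p^\star,q$ built from $\nu$ in Lemma 4(b) is supported in $[-R,0]$ and has $A_T(p^\star,q)\le2\epsilon$. A $D\epsilon$-deletion moves either mean by at most $2D\epsilon R$. After any such deletions, the mean of $q$ still exceeds that of $p^\star$ by at least
$$
\Delta_T(\epsilon)\Big(\frac c{\log(e+D')}-\frac{1+4D}{D'}\Big).
$$
The bracket is a positive constant once $D'$ is large.

## 4 Application of Theorems 1 and 2 to Standard Activations

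The orders of $\Omega_k$ and $\Lambda$ can be read off the characteristic function.

| Activation | $\phi(u)$ for $u>0$ | Order of $\Omega_k$ | Order of $\Lambda(L)$ |
|---|---|---|---|
| ramp | $\sin u/u$ | $e^{k/2}$ | $1$ |
| softsign | $\sim2/u^2$ as $u\to\infty$ | $e^{k/3}$ | $1$ |
| sigmoid | $\pi u/\sinh\pi u$ | $k$ | $\log L$ |
| arctan | $e^{-u}$ | $k$ | $\log L$ |
| probit | $e^{-u^2/2}$ | $\sqrt k$ | $\sqrt L$ |
| Fejér | $(1-u)_+$ | $1$ | $L$ |

### 4.1 Optimal activations

Call $T$ *optimal* for $\rho$ if projection under $A_T$ has $b(\epsilon)=O(\rho(\epsilon))$. By Lemma 4(a), no estimator has bias of smaller order.

**Corollary 1.**

1. *$T$ is optimal for every profile if and only if $\sum_k1/\Omega_k<\infty$.*
2. *$T$ is optimal for the sub-Gaussian profile if and only if $\inf_k\Omega_k/\sqrt k>0$.*
3. *Let $\mathcal F$ be $\mathcal F_{\sf mean}$ or $\mathcal F_{\sf sec}$, let $p^\star\in\mathcal G_{\mathcal F}(\rho)$, and let $\mathsf{TV}(p^\star,p)\le\epsilon$. Suppose that $\hat q$ minimizes $A_T(\cdot,\hat p_n)$ over the family up to $\sqrt{d/n}$, and that $\tilde\epsilon=\epsilon+C\sqrt{(d+\log(1/\delta))/n}\le\epsilon_0$. Then, with probability at least $1-\delta$,*
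$$W_{\mathcal F}(p^\star,\hat q)\le C\big(\rho(\tilde\epsilon)+\Delta_T(\tilde\epsilon)\big).$$

**Remark 4.** The condition in part 1 is of Denjoy-Carleman type: smoothing is free exactly when the activation is, in this Fourier sense, not quasi-analytic. The probit lies on the boundary of part 2.

For sub-Gaussian mean estimation with the sigmoid, part 3 improves the rate $\tilde\epsilon\log(1/\tilde\epsilon)$ of [1, Corollary 1] to $\tilde\epsilon\sqrt{\log(1/\tilde\epsilon)}$ for the same estimator. This is minimax optimal once $n\gtrsim(d+\log(1/\delta))/\epsilon^2$.

*Proof of Corollary 1.* Every profile satisfies $\rho(\eta)\ge2\eta$, and $2\eta$ is itself a profile. So Theorem 2 gives part 1.

For part 2, Theorem 2 gives the condition $\Lambda(L)=O(\sqrt L)$. It follows from $\Omega_k\ge c\sqrt k$ by summation, and it implies $\Omega_k\ge c\sqrt k$ by (2).

For part 3, the identity $T(f+t)=\mathbb E_Z1\{f+t\ge Z\}$ bounds $A_T(p,\hat p_n)$ by the largest discrepancy over the sets $\{f\ge s\}$. These sets are halfspaces, or unions or intersections of two halfspaces, so their class has VC dimension $O(d)$. The VC inequality bounds the discrepancy by $C\sqrt{(d+\log(1/\delta))/n}$ with probability at least $1-\delta$. Now apply Theorem 1. ∎

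### 4.2 Sigmoid networks

Let $\sigma(x)=1/(1+e^{-x})$ and fix $B\ge1$. We consider three losses.

- $A_1$ uses the neurons $\sigma(v^\top x+t)$ with $\|v\|_2\le B$.
- $A_2$ uses the functions $\sigma(\sum_{j\le l}w_jg_j)$, where the $g_j$ are such neurons, $\|w\|_1\le1$, and the width $l\ge1$ is arbitrary.
- $A_\infty$ uses the smallest class that contains the neurons and is closed under $(g_j)\mapsto\sigma(\sum_jw_jg_j+t)$ with $\|w\|_1\le1$.

For $B=1$, the first two are the losses of the same names in [1]. The third allows all widths and depths.

**Corollary 2.** *For each of $A_1,A_2,A_\infty$, every profile and every dimension,*
$$
b(\epsilon)\asymp\rho(\epsilon)+\frac{\epsilon\log\log(1/\epsilon)}B,
$$
*with absolute constants. The same holds for one-layer tanh and arctan discriminators.*

**Remark 5.** Depth does not remove the double logarithm. On bounded data, first-layer weights of order $\log\log(1/\epsilon)$ are necessary and sufficient to remove it.

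The lower bound also applies to empirical minimizers. If $A(p,\hat p_n)\le\epsilon/(2L)$, then every minimizer of $A(\cdot,\hat p_n)$ satisfies (3), and Lemma 4(b) covers it.

*Proof of Corollary 2.* Replacing $X$ by $BX$ and $\rho$ by $B\rho$ reduces the claim to $B=1$. The tanh activation is the sigmoid with $B$ doubled.

**1. Upper bound.** For $A_1$, $A_\infty$ and arctan, use Theorem 1 and the table.

The loss $A_2$ dominates a constant multiple of $A_T$, where $T$ is $\sigma\circ\sigma$ normalized to be a CDF. In the strip $0<\operatorname{Im}z<\pi$, the poles of $\sigma\circ\sigma$ solve $e^{-z}=-1-i/(\pi j)$ for odd $j\ge1$. For each such $j$ there is one simple pole, at height $y_j=\pi-\arctan(1/(\pi j))$. The derivative $T'(z)$ decays exponentially as $|\operatorname{Re}z|\to\infty$.

Shift the contour in $\phi(u)=\int e^{iux}T'(x)\,dx$ to a height between $y_1$ and $y_3$. The residue at the lowest pole gives $|\phi(u)|\sim cue^{-y_1u}$ as $u\to\infty$. Hence $\Omega_k\asymp k$, and Theorem 1 applies.

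**2. Lower bound.** If $|\operatorname{Im}z|<\pi/2$, then $\operatorname{Re}e^{-z}>0$ and so $|\sigma(z)|\le1$. By induction on depth, the restriction of every sigmoid discriminator to the first axis extends holomorphically to the strip $|\operatorname{Im}z|<y_0=\pi/2$, with modulus at most one. Arctan discriminators are likewise holomorphic and uniformly bounded, with $y_0=1/2$.

The map
$$z(\xi)=\frac{2y_0}\pi\log\frac{1+\xi}{1-\xi}$$
sends the unit disc onto this strip. By Cauchy's estimate, the Taylor coefficients of $h(z(\xi))$ are bounded by an absolute constant for every discriminator $h$. The coefficients of $z(\xi)$ itself are also bounded.

Choose $\beta\in(0,1)$ with $z(\beta)=1/2$, and set
$$
m=\Big\lfloor\frac{L}{4\log(2e/\beta)}\Big\rfloor,\qquad\xi_i=\frac{\beta i}m\quad(0\le i<m),\qquad\xi_*=1-L^{-1/2}.
$$
For small $\epsilon$ we have $\xi_*>\beta$. Let $c_i$ be the Lagrange weights of the nodes $\xi_i$ at $\xi_*$. By (1), $\sum_i|c_i|\le(2e/\beta)^m\le\epsilon^{-1/4}$.

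The interpolation error at $\xi_*$ is nonnegative for each monomial, because the $m$-th derivative of a monomial is nonnegative on $[0,1)$. These errors sum to the error for $1/(1-\xi)$, which equals
$$
\frac1{1-\xi_*}\prod_i\frac{\xi_*-\xi_i}{1-\xi_i}\le\frac{\xi_*^m}{1-\xi_*}\le\sqrt L\,e^{-m/\sqrt L}.
$$
For small $\epsilon$, the interpolation errors for $h(z(\xi))$ and $z(\xi)$ are therefore at most $1/L$.

It follows that $\nu=\sum_ic_i\delta_{z(\xi_i)}$ is a $(1/2,1/L)$-imitation of $x_0=z(\xi_*)\ge(y_0/\pi)\log L$, and that $\int x\,d\nu\ge x_0-1/L$. Lemma 4(c) completes the proof. ∎

### 4.3 Entire activations

The probit and Fejér activations extend to entire functions, and their bias is larger.

**Corollary 3.** *Let $\rho(\eta)=2\eta$. Projection under $A_T$ has $b(\epsilon)\asymp\epsilon\sqrt{L/\log L}$ for the probit activation, and $b(\epsilon)\asymp\epsilon L/\log L$ for the Fejér activation.*

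**Remark 6.** The tail-based bound of [1] is smaller for the probit than for the sigmoid. On bounded data, the true biases are ordered the other way.

*Proof of Corollary 3.*

**1. Lower bounds.** The Fejér case is Theorem 2 with $R_\epsilon=1/2$.

For the probit, Fourier inversion gives $\|T^{(m)}\|_\infty\le m^{m/2}$. Take $m=\lfloor L/(4\log L)\rfloor$ and $x_0=\sqrt m/e^2$. Let $\nu$ carry the Lagrange weights at $x_0$ of the nodes $i/(2m)$, $0\le i<m$. By (1),
$$\|\nu\|_1\le(4ex_0)^m\le m^m\le\epsilon^{-1/4},$$
and the error on each discriminator is at most $m^{m/2}(ex_0/m)^m=e^{-m}\le1/L$. Since $\int x\,d\nu=x_0$, Lemma 4(c) gives the bound.

**2. Upper bounds.** Let $p,q\in\mathcal G_{\sf mean}(\rho)$ satisfy $A_T(p,q)\le\epsilon$, and project both onto a unit vector. Letting $\eta\to0$ in the definition of resilience shows that each projection lies within $2$ of its mean. By Theorem 1, the two means differ by at most $1$. After a translation, the function $G$ of Section 3.1 is therefore supported in $[-3,3]$, and the difference of the means is $\int G$. We claim that
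$$
\Big|\int G\Big|\le C\big(\epsilon\Lambda(N)+\Lambda(N)^{-2N}\big)\quad\text{for every }N\ge1. \tag{8}
$$

We use the standard majority amplification polynomial. Put $\ell=8\Lambda(N)$ and
$$
s(x)=\Big(\frac{\sin(x/\ell)}{x/\ell}\Big)^2,\qquad\psi(x)=\mathbb P\big(\mathrm{Bin}(2N,s(x))\ge N\big).
$$
The function $\psi$ is a polynomial of degree $2N$ in $s$. Its spectrum lies in $[-4N/\ell,4N/\ell]$, which is contained in $[-\Omega_N/2,\Omega_N/2]$ by (2). Union bounds give
$$
\psi(x)\le(4s(x))^N\le(2\ell/x)^{2N},\qquad1-\psi(x)\le\big(4(1-s(x))\big)^N.
$$
Since $1-s(x)\le x^2/(3\ell^2)$, we have $1-\psi\le\Lambda(N)^{-2N}$ on $[-3,3]$.

Next let $M=\max(a,16Q)\Lambda(N)$ and $g=1_{[-2M,2M]}*K_N*P_N$. By Lemma 2, $|\int Gg|\le C\epsilon M$. The same lemma gives $|1-g|\le CQ^{-N}$ on $[-M,M]$ and $|1-g|\le C$ everywhere. The even function $(1-g)\psi$ thus has spectrum in $[-\Omega_N,\Omega_N]$ and $L^1$ norm at most $CMQ^{-N}$. Lemma 1 yields $|\int G(1-g)\psi|\le C\epsilon M$. The decomposition
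$$1=g+(1-g)\psi+(1-g)(1-\psi)$$
now proves (8).

Both activations have $\Lambda(N)\ge c\sqrt N$. So for $N=\lceil2L/\log L\rceil$ and small $\epsilon$, we have $\Lambda(N)^{-2N}\le\epsilon$. For this $N$, the order of $\Lambda(N)$ is $\sqrt{L/\log L}$ for the probit and $L/\log L$ for the Fejér activation. Finally, (3) gives $A_T(\hat q,p^\star)\le3\epsilon$, and we apply the bound to this pair with $3\epsilon$ in place of $\epsilon$. ∎

## References

[1] B. Zhu, J. Jiao and M. I. Jordan. Robust estimation for nonparametric families via generative adversarial networks. arXiv:2202.01269, 2022.

[2] D. L. Donoho and R. C. Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics* 16, 552–586, 1988.

[3] C. Gao, J. Liu, Y. Yao and W. Zhu. Robust estimation and generative adversarial nets. arXiv:1810.02030, 2018.

[4] C. Gao, Y. Yao and W. Zhu. Generative adversarial nets for robust scatter estimation: a proper scoring rule perspective. *Journal of Machine Learning Research* 21, 2020.

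[5] Z. Wang and Z. Tan. Tractable and near-optimal adversarial algorithms for robust estimation in contaminated Gaussian models. arXiv:2112.12919.

[6] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[7] B. Zhu, J. Jiao and J. Steinhardt. Generalized resilience and robust statistics. arXiv:1909.08755, 2019.

[8] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[9] P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

[10] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* 19, 297–331, 2019.

[11] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. arXiv:1908.11097, 2019.
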